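# Limits of the viscosity characterization of the optimal value function in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ochoa and Vera de Serio characterize the optimal value function of a problem with finitely many parameters as the only viscosity solution of a first-order system with its own boundary values. We study how far this extends to Banach spaces of parameters, keeping their Fréchet notion of solution.

If the space contains $L^1[0,1]$, or $c_0(Z)$ with $Z$ not Asplund, we show that every continuous function can be uniformly approximated, with its boundary values unchanged, by continuous functions having no Fréchet subgradient or supergradient at any interior point. Every first-order Dirichlet problem with continuous data then has a dense set of viscosity solutions. On $L^1[0,1]$, and on $C(K)$ with $K$ not scattered, the approximation almost preserves Lipschitz constants.

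For $C^1$ objectives with a fixed compact feasible set and a continuous Hamiltonian, the characterization does hold in Asplund spaces, in spaces with the Radon–Nikodym property, and in $\ell_1(c_0)$. For such data, the comparison principle holds exactly in Asplund spaces.

## 1. Introduction

Let $U$ be an open subset of a real Banach space $\mathcal Y$. For $u\in U$, consider the problem
$$
(P_u):\quad \inf_{x\in\Phi(u)} f(x,u),
$$
where $\Phi(u)\subset X$ and $f:X\times U\to\mathbb R$. Write $v(u)$ for its optimal value and $S(u)$ for its optimal set. Ochoa and Vera de Serio [OV] study $v$ through the system
$$
-\langle\nabla w(u),d\rangle+H(u,d)=0\quad(\|d\|=1),\qquad H(u,d):=\inf_{x\in S(u)}D_df(x,u).\tag{1.1}
$$
Here $D_d$ is the directional derivative in $u$, and the system is understood in the viscosity sense.

Three of their results concern us. The first is a Lipschitz criterion for subsolutions, proved in reflexive spaces with a smooth distance-like function [OV, Theorem 3.1]. The second is a comparison principle [OV, Lemma 5.1]. The third says that $v$ is the only solution with the boundary values of $v$ [OV, Theorem 5.2]. The last two are proved for $\mathcal Y=\mathbb R^m$ and $H$ continuous in $u$. We ask for which spaces $\mathcal Y$ these results remain true.

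Our main result, Theorem 4.5, concerns spaces containing $L^1[0,1]$, or $c_0(Z)$ with $Z$ not Asplund. They include $C[0,1]$ and $\ell_\infty$, the usual perturbation spaces of semi-infinite programming. In these spaces, functions with no Fréchet subgradient or supergradient are uniformly dense among the continuous functions with any given boundary values. Such functions solve every first-order equation. Thus (1.1) and the boundary values of $v$ place no bound on the value of a solution at any interior point. On $L^1[0,1]$, $C[0,1]$ and $\ell_\infty$, this persists among Lipschitz solutions.

The lack of a smooth norm does not explain this failure. For the smooth data described in Section 2, we show that the characterization of $v$ holds in $\ell_1$, although the comparison principle fails there. The characterization also holds in $\ell_1(c_0)$, whereas it fails in $c_0(\ell_1)$. We decide its validity for all spaces $C(K)$, $c_0(Z)$ and $L^1(\mu)$ with $\mu$ $\sigma$-finite. We do not obtain a criterion covering every Banach space.

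Crandall and Lions [CL] proved uniqueness of viscosity solutions in spaces with the Radon–Nikodym property and a smooth distance-like function. Deville, Godefroy and Zizler [DGZ] replaced these assumptions by the existence of a smooth Lipschitz bump. They also introduced notions of solution based on weaker derivatives, to which our negative results do not refer. The Fréchet calculus in Asplund spaces, due to Fabian [F] and to Mordukhovich and Shao (see [M]), gives the positive half of our Theorem 3.2.

On the negative side, non-Asplund spaces carry rough norms in the sense of Leach and Whitfield [LW], and these have no supergradients. On $L^1$, Chieu [C] showed that the Fréchet subgradients of an integral functional are global subgradients, which readily yields individual functions with neither kind of gradient. Individual examples do not imply density: $\sum(-1)^n|u_n|$ is one on $\ell_1$, where density is false. To our knowledge, the density theorem is new, as is the existence of two-sided examples in every non-Asplund space. For pathological viscosity solutions in finite dimensions, see [TY].

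Section 2 collects definitions and known results. Section 3 treats the Lipschitz criterion and the comparison principle. Section 4 contains the main construction, and Section 5 deals with the characterization of $v$.

## 2. Notation and preliminaries

### 2.1. Basic notation and definitions

All Banach spaces are real and nonzero. A space *contains* $E$ if it has a subspace isomorphic to $E$. It is *Asplund* if all its separable subspaces have separable duals. We abbreviate the Radon–Nikodym property by RNP. A compact Hausdorff space is *scattered* if each of its nonempty closed subsets has an isolated point. The spaces $c_0(Z)$ and $\ell_1(Z)$ consist of the null and the absolutely summable sequences in $Z$.

The sets of Fréchet supergradients and subgradients are
$$
\mathcal J^+w(u)=\{p\in\mathcal Y^*: w(u+z)\le w(u)+\langle p,z\rangle+o(\|z\|)\},\qquad \mathcal J^-w(u)=-\mathcal J^+(-w)(u).
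$$
A continuous function $w$ is a *subsolution* of $F(u,w,\nabla w)=0$ if $F(u,w(u),p)\le0$ whenever $p\in\mathcal J^+w(u)$. It is a *supersolution* if $F(u,w(u),p)\ge0$ whenever $p\in\mathcal J^-w(u)$, and a *solution* if it is both. For (1.1), the inequalities are required for every unit $d$.

**Definition 2.1.** A function $w$ is *jet-free* in an open set if $\mathcal J^+w(u)=\mathcal J^-w(u)=\emptyset$ at every point $u$ of that set.

A continuous jet-free function solves every first-order equation. We shall use two immediate facts.

**(J1)** If $\mathcal J^+w(u)\neq\emptyset$, then $w(u+z)+w(u-z)-2w(u)\le o(\|z\|)$. The reverse inequality holds if $\mathcal J^-w(u)\ne\emptyset$.

**(J2)** If $\beta$ is differentiable and nondecreasing on an open interval containing the range of $w$, then $\beta'(w(u))\,\mathcal J^\pm w(u)\subset\mathcal J^\pm(\beta\circ w)(u)$.

### 2.2. The properties under study

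Our positive results on comparison and uniqueness use the following hypothesis.

**Condition (D).** The set $X$ is a compact metric space and $\Phi\equiv X$. The function $f$ and its Fréchet derivative $\nabla_uf$ are continuous on $X\times U$. The function $H(\cdot,d)$ is continuous for every $d$.

The last requirement plays the role of hypothesis (ii) in [OV, Lemma 5.1]. The objective $f\equiv0$ satisfies (D).

**Lemma 2.2.** *Under (D), $v\in C^1(U)$. A continuous function $w$ is a subsolution of (1.1) exactly when $\mathcal J^+(w-v)\subset\{0\}$ everywhere, and a supersolution exactly when $\mathcal J^-(w-v)\subset\{0\}$ everywhere.*

*Proof.* The function $v$ is continuous, and Danskin's theorem [BS, Theorem 4.13] gives $D_dv(u)=H(u,d)$. A continuous function of one variable with a continuous right derivative is $C^1$. Hence $H(u,-d)=-H(u,d)$, so $\nabla_uf(x,u)$ has the same value $p(u)$ for all $x\in S(u)$. The map $p$ is continuous because $X$ is compact and $S$ has closed graph. Thus $v\in C^1(U)$ and $H(u,d)=\langle\nabla v(u),d\rangle$. Using both $d$ and $-d$ in (1.1) proves the remaining assertions. $\square$

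From now on, $U_1$ denotes a nonempty bounded open set with $\overline{U_1}\subset U$. We consider three properties of $\mathcal Y$.

**(L)** For every problem with $H$ bounded below on $U\times\{\|d\|=1\}$, each continuous subsolution of (1.1) is locally Lipschitz.

**(C)** For every problem satisfying (D) and every $U_1$, the following holds. If $w_1,w_2\in C(\overline{U_1})$ are a subsolution and a supersolution in $U_1$, and $w_1\le w_2$ on $\partial U_1$, then $w_1\le w_2$.

**(U)** For every problem satisfying (D) and every $U_1$, the only $w\in C(\overline{U_1})$ that solves (1.1) in $U_1$ and equals $v$ on $\partial U_1$ is $v$.

By Lemma 2.2, $v$ is a solution, so (C) implies (U).

### 2.3. Known results

**Theorem 2.3** ([M, Theorem 3.52]). *Let $w$ be continuous on an open subset of an Asplund space, and let $L\ge0$. If all its Fréchet supergradients have norm at most $L$, then $w$ is locally $L$-Lipschitz.*

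**Theorem 2.4** (Stegall [S2]). *Let $D$ be a closed ball in a space with the RNP, and let $b:D\to\mathbb R$ be bounded and continuous. There are continuous linear functionals $\ell$ of arbitrarily small norm such that $b+\ell$ attains its maximum on $D$.*

**Theorem 2.5** (Stegall [S1]). *Let $E$ be separable with nonseparable dual. There are a Cantor set $\Delta$, an operator $T:E\to C(\Delta)$ with $\|T\|\le1$, nonempty clopen sets $\Delta_\sigma$, and vectors $e_\sigma\in E$, indexed by the finite binary words, with these properties. We have $\Delta_\emptyset=\Delta$, each $\Delta_\sigma$ is the disjoint union of $\Delta_{\sigma0}$ and $\Delta_{\sigma1}$, and*
$$
\|e_\sigma\|\le\tfrac32,\qquad\|Te_\sigma-\mathbf 1_{\Delta_\sigma}\|_\infty\le\tfrac1{12}.
$$

Finally, let $E$ be a closed subspace of $\mathcal Y$. By the Bartle–Graves theorem [BG], the quotient map $q:\mathcal Y\to\mathcal Y/E$ has a continuous right inverse $\varsigma$. Then $P=I-\varsigma\circ q$ is a continuous, generally nonlinear, map satisfying
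$$
P:\mathcal Y\to E,\qquad P(u+z)=Pu+z\quad(u\in\mathcal Y,\ z\in E).\tag{2.1}
$$

## 3. Lipschitz continuity and the comparison principle

We first construct a function that is uniformly rough from both sides.

**Lemma 3.1.** *If $\mathcal Y$ is not Asplund, there is a Lipschitz function $\phi:\mathcal Y\to\mathbb R$, with $\phi(0)=0$, having the following property. For all $u\in\mathcal Y$, $t>0$ and $i\in\{0,1\}$, some $z$ with $0<\|z\|\le3t$ satisfies, for both signs,*
$$
(-1)^i\big(\phi(u\pm z)-\phi(u)\big)\ge t/2.\tag{3.1}
$$

*Proof.* Apply Theorem 2.5 to a separable subspace with nonseparable dual. Take a Borel probability $\mu$ on $\Delta$ with $\mu(\Delta_\sigma)=2^{-|\sigma|}$. Since $L^\infty(\mu)$ is $1$-injective, $T$ extends to an operator $T:\mathcal Y\to L^\infty(\mu)$ of norm at most one. Put
$$
\phi_i(u)=\operatorname*{ess\,sup}_{\Delta_i}Tu,\qquad\phi=\phi_0-\phi_1.
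$$

The set $A=\Delta_i\cap\{Tu>\phi_i(u)-t/6\}$ has positive measure. Choose $n$ with $2^{-n}<\mu(A)$. There are distinct words $\sigma,\tau$ of length $n$, both beginning with $i$, such that $A\cap\Delta_\sigma$ and $A\cap\Delta_\tau$ have positive measure.

Let $z=t(e_\sigma-e_\tau)$. Then $Tz$ is within $t/6$ of $t(\mathbf 1_{\Delta_\sigma}-\mathbf 1_{\Delta_\tau})$. Consequently
$$
\phi_i(u\pm z)\ge\phi_i(u)+2t/3,\qquad|\phi_{1-i}(u\pm z)-\phi_{1-i}(u)|\le t/6,
$$
which gives (3.1). $\square$

**Theorem 3.2.** *Each of (L) and (C) holds if and only if $\mathcal Y$ is Asplund. More precisely, if $\mathcal Y$ is not Asplund, then:*

*(i) there is a bounded continuous jet-free function on $\mathcal Y$ that is not locally Lipschitz;*

*(ii) for every $U_1$, there are Lipschitz jet-free functions $w_1,w_2$ on $\mathcal Y$ with $w_1>w_2$ in $U_1$ and $w_1=w_2$ elsewhere.*

*Proof.* Suppose that $\mathcal Y$ is Asplund. If $H\ge-C_0$, all supergradients of a subsolution have norm at most $C_0$, so Theorem 2.3 gives (L). In the setting of (C), Lemma 2.2 and Theorem 2.3 show that $w_1-v$ and $w_2-v$ are constant on each component of $U_1$. The boundary of a component is a nonempty subset of $\partial U_1$, and (C) follows.

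Suppose now that $\mathcal Y$ is not Asplund. By (3.1) and (J1), $\phi+\psi$ is jet-free whenever $\psi$ is $\frac17$-Lipschitz. For (ii), take
$$
w_2=\phi,\qquad w_1=\phi+\tfrac17\operatorname{dist}(\cdot,\mathcal Y\setminus U_1).
$$
For (i), take $w=\arctan(\phi^{1/3})$. It is jet-free by (J2), since $\phi=(\tan w)^3$. By (3.1) at $u=0$, it is not Lipschitz near the origin. With $f\equiv0$, these examples violate (L) and (C). $\square$

**Remark 3.3.** Part (i) shows that (L) cannot be rescued by also assuming the supersolution inequality. Part (ii) does not contradict (U), because it uses the rough boundary values of $\phi$. To attain the boundary values of $v$ we need a different construction.

## 4. Density of viscosity solutions

Adding a small rough function to a given function $g$ need not remove its subgradients and supergradients, since the variation of $g$ may dominate. We therefore first compose $g$ with a map close to the identity, and then add a function that is rough along the fibres of that map.

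### 4.1. An approximation principle

A *flattening* of a Banach space $E$, with constant $\Lambda$, consists of maps $\pi_s:E\to E$ for $s\ge0$ and a Lipschitz function $R:E\to\mathbb R$ satisfying two conditions.

**(F1)** The map $\pi_0$ is the identity, and $\|\pi_su-\pi_tu'\|\le\Lambda\|u-u'\|+|s-t|$.

**(F2)** For all $s>0$, $u\in E$, $p\in E^*$ and $i\in\{0,1\}$, there are $c>0$ and nonzero vectors $z$ of arbitrarily small norm such that
$$
\pi_s(u+z)=\pi_su,\qquad(-1)^i\big(R(u+z)-R(u)-\langle p,z\rangle\big)\ge c\|z\|.
$$

Rescaling $s$ shows that the existence of a flattening is invariant under isomorphisms.

**Proposition 4.1.** *Suppose that $\mathcal Y$ contains a space $E$ with a flattening. Let $\Omega\subset\mathcal Y$ be open, $g\in C(\overline\Omega)$ and $\varepsilon>0$. There is $w\in C(\overline\Omega)$ such that*
$$
w\text{ is jet-free in }\Omega,\qquad w=g\text{ on }\partial\Omega,\qquad|w-g|\le\varepsilon.\tag{4.1}
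$$
*If $\mathcal Y$ itself has a flattening with constant $\Lambda$ and $g$ is $L$-Lipschitz, then $w$ can be taken $(\Lambda L+\varepsilon)$-Lipschitz.*

*Proof.* Regard $E$ as a subspace and take $P$ from (2.1), with $P=I$ if $E=\mathcal Y$. Extend $\pi_s$ and $R$ to $\mathcal Y$ by
$$
\pi_su:=u-Pu+\pi_s(Pu),\qquad R(u):=R(Pu).
$$
The extensions are continuous in $u$, and $\|\pi_su-\pi_tu\|\le|s-t|$. They satisfy (F2) with increments $z\in E$. For such increments, $R(u+z)-R(u)=O(\|z\|)$.

Let $r(u)$ be the supremum of the radii $\rho\in(0,1]$ for which the open ball with centre $u$ and radius $\rho$ lies in $\Omega$ and $g$ has oscillation at most $\varepsilon/2$ on it. Put $r(u)=0$ if there is no such radius. Then $r$ is $1$-Lipschitz on $\mathcal Y$ and positive exactly on $\Omega$.

Fix $0<\theta\le\min\{1/3,\varepsilon/4\}$. For each $u$, the map $s\mapsto\theta r(\pi_su)$ is a contraction of $[0,\infty)$. Let $s(u)$ be its fixed point and put $\Pi u=\pi_{s(u)}u$. Thus
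$$
s(u)=\theta r(\Pi u)\le\theta,\qquad\|\Pi u-u\|\le s(u).
$$
Since $s(u)\le\theta r(u)+\theta s(u)$, we have $s(u)\le r(u)/2$. Also, $s(u)>0$ exactly when $u\in\Omega$. Hence $\Pi$ maps $\Omega$ into itself, fixes all other points, and satisfies $|g\circ\Pi-g|\le\varepsilon/2$.

For $u,u'\in\mathcal Y$,
$$
\|\Pi u'-\Pi u\|\le|s(u')-s(u)|+\|\pi_{s(u)}u'-\pi_{s(u)}u\|,\qquad|s(u')-s(u)|\le\theta\|\Pi u'-\Pi u\|.
$$
Therefore
$$
\|\Pi u'-\Pi u\|\le(1-\theta)^{-1}\|\pi_{s(u)}u'-\pi_{s(u)}u\|,\tag{4.2}
$$
and both $\Pi$ and $s$ are continuous. Define
$$
w(u)=g(\Pi u)+s(u)\arctan R(u).
$$
This function is continuous on $\overline\Omega$, equals $g$ on $\partial\Omega$, and satisfies $|w-g|\le\varepsilon/2+2\theta\le\varepsilon$.

To see that it is jet-free, fix $u\in\Omega$ and write $s=s(u)>0$. Suppose that $z\in E$ is small and $\pi_s(u+z)=\pi_su$. Then $s$ also solves the fixed point equation at $u+z$. By uniqueness, $s(u+z)=s$ and $\Pi(u+z)=\Pi u$. It follows that
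$$
w(u+z)-w(u)=\kappa\big(R(u+z)-R(u)\big)+O(\|z\|^2),\qquad\kappa=\frac{s}{1+R(u)^2}>0.
$$
Given $p\in\mathcal Y^*$, apply (F2) to $p/\kappa$. The case $i=0$ gives $p\notin\mathcal J^+w(u)$, and the case $i=1$ gives $p\notin\mathcal J^-w(u)$.

Under the additional hypotheses, (4.2) yields
$$
\operatorname{Lip}(w)\le\frac{\Lambda(L+2\theta)}{1-\theta}+\theta\operatorname{Lip}(R).
$$
This is at most $\Lambda L+\varepsilon$ for small $\theta$. $\square$

### 4.2. Three spaces with a flattening

**Lemma 4.2.** *The space $L^1[0,1]$ has a flattening with constant $1$.*

*Proof.* The map $\pi_s$ will erase the last $s$ units of mass. Set
$$
m_u(t)=\int_t^1|u|,\qquad\tau(u,s)=\min\{t\in[0,1]:m_u(t)\le s\},\qquad\pi_su=u\,\mathbf 1_{[0,\tau(u,s))}.
$$
The erased mass is $\min\{s,\|u\|\}$. Hence $\pi_0u=u$ and $\|\pi_su-\pi_tu\|\le|s-t|$.

Let $\tau=\tau(u,s)\le\tau'=\tau(u',s)$. If $\tau<\tau'$, then $m_{u'}(\tau')=s\ge m_u(\tau)$, and so
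$$
\int_\tau^{\tau'}|u'|\le m_{u'}(\tau)-m_u(\tau)\le\int_\tau^1|u-u'|.
$$
In either case,
$$
\|\pi_su-\pi_su'\|=\int_0^\tau|u-u'|+\int_\tau^{\tau'}|u'|\le\|u-u'\|.
$$
This proves (F1). Note also that $\pi_s(u+z)=\pi_su$ whenever $z$ vanishes on $[0,\tau)$ and $\int_\tau^1|u+z|=\int_\tau^1|u|$, because then $m_{u+z}=m_u$ on $[0,\tau]$.

Now put
$$
\gamma(t)=\frac t{1+t}\sin\log(1+t),\qquad R(u)=\int_0^1|u|\,\gamma(|u|).
$$
The function $t\gamma(t)$ is $2$-Lipschitz on $[0,\infty)$, so $R$ is Lipschitz. The upper and lower limits of $\gamma$ at infinity are $1$ and $-1$.

To prove (F2), fix $s>0$, $p\in L^\infty$ and $i$, and first let $u\ne0$. The erased mass is positive. Hence there are $k>0$ and a set $A_0\subset(\tau,1)$ of positive measure on which $0<|u|\le k$. Choose $T>k$ with
$$
\delta:=(-1)^i\gamma(T)-\frac k{1+k}>0.
$$
Let $A\subset A_0$ have positive measure, and put $a=\int_A|u|$. Since $0\le|u|/T\le1$ on $A$, Lyapunov's convexity theorem gives a measurable set $A'\subset A$ with
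$$
T|A'|=a,\qquad T\int_{A'}p\operatorname{sgn}u=\int_Apu.
$$
Take $z=T\operatorname{sgn}(u)\mathbf 1_{A'}-u\mathbf 1_A$. This perturbation preserves the mass on $A$, so $\pi_s(u+z)=\pi_su$. Moreover $\langle p,z\rangle=0$ and $0<\|z\|\le2a$, while
$$
(-1)^i\big(R(u+z)-R(u)\big)=(-1)^i\int_A|u|\big(\gamma(T)-\gamma(|u|)\big)\ge\delta a\ge\tfrac\delta2\|z\|.
$$
Letting $|A|\to0$ proves (F2) at $u$.

If $u=0$, choose $T$ with $(-1)^i\gamma(T)>0$. Take $z=\pm T\mathbf 1_A$ with $0<T|A|<s$, choosing the sign so that $(-1)^i\langle p,z\rangle\le0$. Then $\pi_sz=0$ and $R(z)=\gamma(T)\|z\|$, as required. $\square$

**Lemma 4.3.** *If $K$ is a compact Hausdorff space that is not scattered, then $C(K)$ has a flattening with constant $1$.*

*Proof.* Let $K'\subset K$ be nonempty, closed and without isolated points. Every open set meeting $K'$ contains two disjoint open sets meeting $K'$. By induction, we obtain disjoint open sets $V_1,V_2,\dots$, each meeting $K'$. Choose open sets $W_n$ meeting $K'$ with $\overline{W_n}\subset V_n$. The compact sets $K_n=\overline{W_n\cap K'}$ have no isolated points. Define
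$$
M_n(u)=\max_{K_n}u,\qquad R(u)=\sum_{n\ge1}(-1)^n2^{-n}M_n(u),\qquad m_i(u)=\limsup_{n\to\infty}M_{2n+i}(u)\quad(i=0,1).
$$
All these functions are $1$-Lipschitz.

Let $B_{a,r}(t)$ be the median of $t-r$, $a$ and $t+r$. It is nondecreasing in $t$, equals $a$ on $[a-r,a+r]$, and satisfies
$$
|B_{a,r}(t)-B_{a',r'}(t')|\le\max\{|a-a'|,\ |t-t'|+|r-r'|\}.
$$
Put
$$
Q^i_ru=B_{m_i(u),r}\circ u,\qquad\pi_s=Q^1_{s/2}\circ Q^0_{s/2}.
$$
Then $\|Q^i_ru-Q^i_{r'}u'\|\le\|u-u'\|+|r-r'|$, which gives (F1) with $\Lambda=1$.

Fix $u$ and $s>0$, and write $r=s/2$ and $m_i=m_i(u)$. Continuous nondecreasing functions commute with maxima and upper limits. Therefore
$$
\pi_su=\beta\circ u,\qquad\text{where }\beta=B_{b,r}\circ B_{m_0,r}\text{ and }b=B_{m_0,r}(m_1).
$$
The function $\beta$ depends on $u$ only through $m_0$ and $m_1$. It is constant on $[m_0-r,m_0+r]$. It is also constant on $[m_1-r,m_1+r]$, since $B_{m_0,r}$ maps that interval into $[b-r,b+r]$.

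Given $i$, choose $n\equiv i\pmod2$ with $|M_n(u)-m_i|<r/2$. Let $k\in K_n$ satisfy $u(k)=M_n(u)$. This point belongs to the open set
$$
O=V_n\cap\{|u-m_i|<r/2\}.
$$
For $0<t<r/2$, choose $k'\in K_n\cap O$ with $k'\neq k$ and $u(k')>M_n(u)-t/2$. Take $z\in C(K)$ vanishing outside $O$, with $\|z\|=t$, $z(k)=t$ and $z(k')=-t$.

Adding $\pm z$ changes no $M_j$ with $j\ne n$, so it does not change $\beta$. On $O$, the values of $u$ and $u\pm z$ lie in $[m_i-r,m_i+r]$. Hence $\pi_s(u\pm z)=\pi_su$. Moreover $M_n(u\pm z)\ge M_n(u)+t/2$, and thus
$$
(-1)^i\big(R(u\pm z)-R(u)\big)\ge2^{-n-1}\|z\|.
$$
Given $p$, replace $z$ by $-z$ if necessary so that $(-1)^i\langle p,z\rangle\le0$. This proves (F2). $\square$

The next proof uses coordinatewise thresholding, a familiar device in approximation on $c_0$; see [HJ].

**Lemma 4.4.** *If $Z$ is not Asplund, then $c_0(Z)$ has a flattening with constant $3$.*

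*Proof.* Let $\rho_s$ be the radial retraction of $Z$ onto its closed ball of radius $s$. It is $2$-Lipschitz in the point and $1$-Lipschitz in $s$. With $\phi:Z\to\mathbb R$ from Lemma 3.1, set
$$
(\pi_su)_n=u_n-\rho_s(u_n),\qquad R(u)=\sum_{n\ge1}2^{-n}\phi(u_n).
$$
Then (F1) holds. Given $u$ and $s>0$, choose $n$ with $\|u_n\|<s$. Small changes in the $n$th coordinate leave $\pi_su$ unchanged. Take these changes from (3.1), with signs chosen so that $(-1)^i\langle p,z\rangle\le0$. This gives (F2) with $c=2^{-n}/6$. $\square$

### 4.3. The density theorem

**Theorem 4.5.** *Suppose that $\mathcal Y$ contains $L^1[0,1]$, or $C(K)$ with $K$ not scattered, or $c_0(Z)$ with $Z$ not Asplund. Let $\Omega\subset\mathcal Y$ be open, $g\in C(\overline\Omega)$ and $\varepsilon>0$.*

*(i) There is $w\in C(\overline\Omega)$, jet-free in $\Omega$, with $w=g$ on $\partial\Omega$ and $|w-g|\le\varepsilon$. In particular, $w$ is a viscosity solution in $\Omega$ of every first-order equation.*

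*(ii) Suppose also that $g$ is $L$-Lipschitz. If $\mathcal Y$ is itself $L^1[0,1]$ or such a space $C(K)$, then $w$ can be taken $(L+\varepsilon)$-Lipschitz. If $\mathcal Y$ is such a space $c_0(Z)$, it can be taken $(3L+\varepsilon)$-Lipschitz.*

*Proof.* Combine Proposition 4.1 with Lemmas 4.2–4.4. $\square$

Part (ii) applies, for instance, to $C[0,1]$ and to $\ell_\infty=C(\beta\mathbb N)$.

**Corollary 4.6.** *Let $\mathcal Y$ be as in Theorem 4.5. For every problem satisfying (D) and every $U_1$, the solutions of (1.1) with boundary values $v$ are uniformly dense in $\{g\in C(\overline{U_1}):g=v\text{ on }\partial U_1\}$. In particular, (U) fails.*

*Proof.* Apply Theorem 4.5 with $\Omega=U_1$. For the last assertion, approximate $g=v+\lambda\operatorname{dist}(\cdot,\mathcal Y\setminus U_1)$ with $\lambda\ne0$. $\square$

**Remark 4.7.** The test in [OV, Proposition 5.5] declares a feasible point $x_0$ non-optimal at $u_0$ when some supersolution $w$ dominates $v$ on the boundary and satisfies $w(u_0)<f(x_0,u_0)$. Taking $\lambda<0$ above shows that, in these spaces, the test would reject every feasible point, including the optimal ones.

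## 5. Uniqueness for the optimal value function

### 5.1. Spaces in which uniqueness holds

In the next theorem, the RNP case is an application of Stegall's principle, as in [CL]. The case of $\ell_1(Z)$ combines the Baire category method of [DGZ] with an estimate of tails.

**Theorem 5.1.** *Suppose that $\mathcal Y$ is Asplund, or has the RNP, or is $\ell_1(Z)$ where $Z$ has an equivalent Fréchet differentiable norm. Assume (D), and let $w\in C(\overline{U_1})$.*

*If $w$ is a subsolution of (1.1) in $U_1$ with $w\le v$ on $\partial U_1$, then $w\le v$. If it is a supersolution with $w\ge v$ on $\partial U_1$, then $w\ge v$. In particular, (U) holds.*

*Proof.* The Asplund case follows from Theorem 3.2. For the other cases, let $\mathcal G$ be the Banach space of Fréchet differentiable Lipschitz functions on $\mathcal Y$, normed by $|g(0)|+\sup\|\nabla g\|$. Fix a closed ball $D\supset\overline{U_1}$. Convergence in $\mathcal G$ implies uniform convergence on $D$. We claim:

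**(V)** For every bounded continuous $b:D\to\mathbb R$, there are arbitrarily small $g\in\mathcal G$ such that $b+g$ attains its maximum on $D$.

Under the RNP, this is Theorem 2.4. Let $\mathcal Y=\ell_1(Z)$. The theorem is invariant under isomorphisms, so we may assume from the outset that the norm of $Z$ is Fréchet differentiable.

For $\rho>0$, let $\mathcal O_\rho$ consist of those $g\in\mathcal G$ for which some nonempty set $\{u\in D:(b+g)(u)>\lambda\}$ has diameter at most $10\rho$. The set $\mathcal O_\rho$ is open. To prove that it is dense, fix $g\in\mathcal G$ and $\eta>0$, and put
$$
h=b+g,\qquad M=\sup_D\,(h+\eta\|\cdot\|).
$$
Choose $a\in D$ and $n$ with $h(a)+\eta\sum_{j\le n}\|a_j\|>M-2\eta\rho$. Define
$$
g_1(u)=\eta\sum_{j\le n}\big(\|u_j\|^2+\rho^2/n^2\big)^{1/2},\qquad M_1=\sup_D\,(h+g_1).
$$
Then $\|g_1\|_{\mathcal G}\le\eta(1+\rho)$ and $M_1>M-2\eta\rho$. On $D$ we have
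$$
(h+g_1)(u)\le M+\eta\rho-\eta\sum_{j>n}\|u_j\|.
$$
Consequently,
$$
(h+g_1)(u)>M_1-\eta\rho\quad\Longrightarrow\quad\sum_{j>n}\|u_j\|<4\rho.\tag{5.1}
$$

Let $0<\theta<\eta\rho$, and choose $a'\in D$ with $(h+g_1)(a')>M_1-\theta$. Take a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$, and set
$$
g_2(u)=\theta\,\chi\Big(n\rho^{-2}\sum_{j\le n}\|u_j-a'_j\|^2\Big).
$$
The set $\{u\in D:(h+g_1+g_2)(u)>M_1\}$ contains $a'$. At each of its points, $g_2>0$, so $\sum_{j\le n}\|u_j-a_j'\|<\rho$. Implication (5.1) also applies there. Its diameter is therefore at most $2\rho+8\rho$, and $g+g_1+g_2\in\mathcal O_\rho$. Choosing first $\eta$ and then $\theta$ small proves density.

By Baire's theorem, $\bigcap_k\mathcal O_{1/k}$ is dense in $\mathcal G$. For $g$ in this set, every maximizing sequence of $b+g$ is Cauchy. This proves (V).

Now let $w$ be a subsolution with $w\le v$ on $\partial U_1$. Define $b=\arctan((w-v)^+)$ on $U_1$ and $b=0$ elsewhere. This function is bounded and continuous. By Lemma 2.2 and (J2), $\mathcal J^+b\subset\{0\}$ wherever $b>0$.

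Suppose that $B=\sup b>0$. Choose $0\ne\ell\in\mathcal Y^*$ with $|\ell|\le B/5$ on $D$. By (V), there is $g\in\mathcal G$ with $\|g\|_{\mathcal G}<\|\ell\|$ and $|g|\le B/5$ on $D$, such that $b+\ell+g$ attains its maximum on $D$ at some $u_0$. Then $b(u_0)\ge B/5$, so $u_0\in U_1$. The nonzero functional $-\ell-\nabla g(u_0)$ belongs to $\mathcal J^+b(u_0)$, a contradiction.

For a supersolution, apply the same argument to $v-w$. $\square$

### 5.2. The classical spaces

**Corollary 5.2.** *Property (U) holds*

*(i) in $C(K)$ if and only if $K$ is scattered;*

*(ii) in $L^1(\mu)$, for $\sigma$-finite $\mu$, if and only if $\mu$ is purely atomic;*

*(iii) in $c_0(Z)$ if and only if $Z$ is Asplund.*

*Whenever it fails in one of these spaces, the density conclusion of Corollary 4.6 holds. Moreover, (U) holds in $\ell_1(c_0)$ and fails in $c_0(\ell_1)$.*

*Proof.* If $K$ is scattered, then $C(K)$ is Asplund [NP]. If $\mu$ is purely atomic, then $L^1(\mu)$ is finite-dimensional or isometric to $\ell_1$, and so has the RNP. If $Z$ is Asplund, so is $c_0(Z)$: each separable subspace lies in some $c_0(Z_0)$ with $Z_0$ separable, and $c_0(Z_0)^*=\ell_1(Z_0^*)$ is separable. Finally, $c_0$ has an equivalent Fréchet differentiable norm. Theorem 5.1 applies in all these cases.

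If $\mu$ is not purely atomic, then $L^1(\mu)$ contains $L^1[0,1]$. Thus Corollary 4.6 applies in all the remaining cases. $\square$

### 5.3. Spaces with the Daugavet property

We finish by showing that (U) can also fail outside the class covered by Theorem 4.5. A space $E$ has the *Daugavet property* if $\|I+T\|=1+\|T\|$ for every rank-one operator $T$ on $E$. By [KSSW, Lemma 2.8], given a finite-dimensional subspace $E_0$ and $\delta>0$, every slice of the unit ball then contains a vector $x$ with
$$
\|y+tx\|\ge(1-\delta)(\|y\|+|t|)\qquad(y\in E_0,\ t\in\mathbb R).\tag{5.2}
$$

**Theorem 5.3.** *Suppose that $\mathcal Y$ contains a separable space $E$ with the Daugavet property. Then there are a nonempty bounded open set $U_1$ and a function $w\in C(\overline{U_1})$ that is positive and jet-free in $U_1$ and zero on $\partial U_1$. Hence (U) fails, already for $f\equiv0$.*

*Proof.* We first work in $E$ with its Daugavet norm. Take a dense sequence $(a_k)_{k\ge1}$ and put
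$$
\Psi(u)=2\|u\|-\sum_{k\ge1}2^{-k}\big(\|u-a_k\|-\|a_k\|\big).
$$
This function is Lipschitz, and $\|u\|\le\Psi(u)\le3\|u\|$. Apply (5.2) to the spans of $a_1,\dots,a_j$. For each $p\in E^*$, we obtain vectors $x_j$ in the unit ball with $\langle p,x_j\rangle\to\|p\|$ and $\|y+tx_j\|\to\|y\|+|t|$ for all $y$ and $t$. By dominated convergence,
$$
\Psi(y+tx_j)\to\Psi(y)+|t|\qquad(y\in E,\ t\in\mathbb R).\tag{5.3}
$$

We claim that $\mathcal J^-\Psi(u)=\emptyset$ for $u\ne0$. If $p$ were a subgradient, (5.3) would give $\|p\|\le1$, and hence
$$
\Psi(u-tu)-\Psi(u)\ge-t\|u\|-o(t)\qquad(t\downarrow0).
$$
Choose $k$ with $\|2u-a_k\|\le\|u\|/2$. Then $\|2u-a_k\|\le\|u-a_k\|$, and convexity gives $\|u-tu-a_k\|\ge\|u-a_k\|$ for $t>0$. Estimating the other terms by the triangle inequality, we obtain
$$
\Psi(u-tu)-\Psi(u)\le-(1+2^{-k})\,t\|u\|.
$$
This contradiction proves the claim.

Choose $e\in E$ and $\ell\in E^*$ with $\|e\|=\|\ell\|=\ell(e)=1$, and set $\Theta=\Psi+4\exp(-|\ell|)$. The added term has a supergradient at every point. Thus a subgradient of $\Theta$ would give one of $\Psi$, and $\mathcal J^-\Theta(u)=\emptyset$ for $u\ne0$. Since $\Theta(\pm te)-\Theta(0)\le-t+O(t^2)$, (J1) gives the same conclusion at $0$.

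Let $(x_j)$ and $(x'_k)$ be the sequences associated above with $\ell$ and $-\ell$. For $t>0$ and $z_{jk}=t(x_j+x'_k)/2$, we have $\|z_{jk}\|\le t$ and, by (5.3),
$$
\lim_{j\to\infty}\lim_{k\to\infty}\Theta(u\pm z_{jk})=\Theta(u)+t.
$$
By (J1), $\Theta$ has no supergradients either.

Finally, take $P$ from (2.1) and define $W(u)=\Theta(Pu)+\|u-Pu\|$ on $\mathcal Y$. This function is continuous and has bounded sublevel sets. For $z\in E$,
$$
W(u+z)-W(u)=\Theta(Pu+z)-\Theta(Pu),
$$
so $W$ is jet-free. Take $w=W(0)+1-W$ and $U_1=\{w>0\}$. $\square$

**Remark 5.4.** Kadets and Werner [KW] constructed a separable space with both the Daugavet and the Schur properties. It contains neither $L^1[0,1]$ nor $c_0$, yet it fails (U). On the other hand, $\ell_1(c_0)$ satisfies (U) although it is not Asplund and lacks the RNP. We leave open the geometric characterization of all spaces satisfying (U).
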